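# How Many Oracle Calls Does Optimal Transductive Online Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Hanneke and Ramaswami showed that a transductive online learner with only oracle access to a class of VC dimension $v$ can attain the optimal mistake bound on $T$ instances with $O(T^{v+1})$ oracle calls. We determine how far this can be improved. The right exponent is $v$. Recovering all labelings takes $\Theta(T^v)$ ERM calls, or $\Theta(T^v\log T)$ weak consistency calls. Every learner that stays within a fixed factor below $2$ of the optimal number of mistakes needs $\Omega(T^v)$ ERM calls, even if it is randomized.

Below this budget, the tradeoff begins as a staircase with integer steps. Every factor in $[2,3)$ costs $\tilde\Theta(T^{(v+1)/2})$ calls for odd $v$, and $\tilde\Theta(T^{v(v+2)/(2v+2)})$ calls for even $v$. For factors in $[3,4)$ and $[4,5)$ the exponents are $\frac{3-\sqrt5}{2}v$ and $(1-\frac1{\sqrt2})v$, up to an additive term smaller than one. For $v=2$ we find the entire staircase: every factor in $[j,j+1)$ costs $\tilde\Theta(T^{1+1/(2^j-1)})$ calls.

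## 1 Introduction

In transductive online learning, a learner is shown $T$ instances and then predicts their labels one after another [BKM97]. When the concept class is known, the best strategy can be computed from the tree of its labelings. Attias, Hanneke and Ramaswami [AHR25] considered a learner that knows only a family containing the class, such as all classes of VC dimension at most $v$. It must obtain everything else from an oracle.

Their general positive result [AHR25, Lemma 4.1 and Theorem 4.2] builds the tree of labelings level by level, using $O(T^{v+1})$ calls, and then plays optimally. Their lower bounds reach $\Omega(T)$ calls, and the one for the ERM oracle covers only deterministic learners. Wu [Wu26] has since shown that polynomially many calls do not suffice when the VC dimension grows with $T$. For a given $v$, the exponent of $T$ has remained undetermined. This leaves two questions.

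- *How many oracle calls are needed to predict as well as a learner that knows the class?*
- *How many calls can be saved by accepting a constant factor more mistakes?*

Further related work is discussed in Appendix A.

### 1.1 Our Contribution

Write $\Phi=\sum_{i\le v}\binom Ti$ for the Sauer–Shelah bound on the number of labelings. Table 1 collects the results.

**Results for recovering the class (Section 3).**

- The number of ERM calls needed to list all labelings lies between $\Phi$ and $2\Phi$, for all $v$ and $T$.
- With the weak consistency oracle it is $\Theta(T^v\log T)$. Both results extend to every VC class the sorting bounds that [AHR25] obtained for thresholds.

**Results for competitive prediction (Section 4).**

- We construct classes of VC dimension at most $v$ on which $o(T^v)$ ERM calls force a competitive ratio of at least $2$. Thus the exponent in [AHR25] can be lowered by exactly one.
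- A nested form of the construction gives a lower bound for every ratio. We give algorithms that match it, up to logarithms, for ratio $2$ in every dimension and for every ratio in dimension two. For ratios $3$ and $4$ they match the coefficient of $v$ in the exponent.

For example, when $v=3$, about $T^2$ calls give ratio $2$. Additional calls do not improve the ratio until the budget reaches order $T^3$, where ratio $1$ becomes possible.

| Goal | VC dimension | Oracle | Lower bound | Upper bound |
|---|---|---|---|---|
| Recovery | $v$ | ERM | $\Phi$ | $2\Phi$ |
| Recovery | $v$ | Weak | $\Omega(T^v\log T)$ | $O(T^v\log T)$ |
| Ratio in $[1,2)$ | $v$ | ERM | $\Omega(T^v)$ | $O(T^v)$ |
| Ratio in $[1,2)$ | $v$ | Weak | $\Omega(T^v)$ | $O(T^v\log T)$ |
| Ratio in $[2,3)$ | odd $v$ | Either | $\Omega(T^{(v+1)/2})$ | $\tilde O(T^{(v+1)/2})$ |
| Ratio in $[2,3)$ | even $v$ | Either | $\Omega(T^{v(v+2)/(2v+2)})$ | $\tilde O(T^{v(v+2)/(2v+2)})$ |
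| Ratio in $[j,j+1)$, $j=3,4$ | $v$ | Either | $\Omega(T^{\kappa_jv})$ | $\tilde O(T^{\kappa_jv+1-\kappa_j})$ |
| Ratio in $[j,j+1)$, any $j$ | $2$ | Either | $\Omega(T^{1+1/(2^j-1)})$ | $\tilde O(T^{1+1/(2^j-1)})$ |
| Any constant ratio | $1$ | ERM | $\Omega(T)$ | $O(T)$ |

*Table 1. Here $\kappa_3=(3-\sqrt5)/2\approx0.382$ and $\kappa_4=1-1/\sqrt2\approx0.293$. The algorithms with ratio $j$ make at most $j-1$ additional mistakes. The lower bounds allow any constant number of additional mistakes and hold for randomized learners.*

## 2 The Learning Model: Competing with a Learner that Knows the Class

We use the realizable transductive model of [AHR25]. Identify the instances with $[T]$ in order of arrival, so that the class is a nonempty set $\mathcal C\subseteq\{0,1\}^T$. We also view concepts as subsets of $[T]$. Our algorithms query only these instances, and our hard classes have no other points in their domain.

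The learner knows $T$ and knows that $\mathcal C$ has VC dimension at most $v\ge1$. The class, the target $c\in\mathcal C$ and the oracle are fixed in advance. In round $t$ the learner may make queries, then predicts $c_t$, and then observes it. Computation is not charged.

**Definition 2.1 (Oracles).** A query is a labeling of a subset of $[T]$. The *weak consistency oracle* says whether some concept agrees with the query. The *ERM oracle* also returns such a concept when there is one. A learner must work for every valid choice of returned concepts.

This is the main ERM variant of [AHR25], rather than their agnostic variant.

A *tree* is a nonempty, finite, prefix-closed set $K$ of binary strings. A *rule* assigns to each string a probability of predicting $1$ next. Let $\mathrm{opt}(K)$ be the minimum, over rules, of the largest expected number of mistakes on a string of $K$. Define $\mathrm{opt}_{\det}(K)$ in the same way with deterministic rules. Applied to the tree of prefixes of $\mathcal C$, these are the optimal mistake bounds $\mathrm{opt}(\mathcal C)$ and $\mathrm{opt}_{\det}(\mathcal C)$ of a learner that knows the class.

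**Definition 2.2 (Competitive Learner).** Let $r\ge1$ and $b\ge0$. A learner is *$(r,b)$-competitive* if its number of mistakes $M$ satisfies
$$\mathbb E M\le r\cdot\mathrm{opt}(\mathcal C)+b$$
for every class of VC dimension at most $v$, every target and every valid oracle. Let $Q_{r,b}(v,T)$ be the infimum of the worst-case expected number of queries over such learners.

All our results also hold for the *sure version* of this definition, which requires $M\le r\cdot\mathrm{opt}_{\det}(\mathcal C)+b$ with probability one. Asymptotic notation refers to $T\to\infty$ with $v,r,b$ fixed, and $\tilde O$ hides powers of $\log T$.

## 3 Recovering the Class

A recovery algorithm must output $\mathcal C$ with probability one. Afterwards a learner can attain the optimal mistake bound, or the optimal regret in the agnostic setting, without further queries. The proofs for this section are in Appendix C.

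**Theorem 3.1 (Recovery with the ERM Oracle).** *For all $v,T\ge1$, a deterministic algorithm recovers every class of VC dimension at most $v$ with at most $2\Phi$ ERM queries. Every recovery algorithm needs at least $\Phi$ queries on some such class.*

**Proof sketch.** Two unrealizable patterns on the same $v+1$ points give a polynomial of degree at most $v$ that vanishes on the class. We choose pairs of queries so that each pair yields either a new concept or a linearly independent vanishing polynomial. The two kinds of progress together are limited by the dimension $\Phi$. ∎

**Theorem 3.2 (Recovery with the Weak Consistency Oracle).** *A deterministic algorithm recovers every class of VC dimension at most $v$ with $O(T^v\log T)$ weak consistency queries. Every recovery algorithm needs $\Omega(T^v\log T)$ expected queries on some such class.*

Both algorithms use the known bound $v$, and this is necessary. Suppose that the class consists of all sets of size at most $v$. Without the bound, an algorithm must rule out each $(v+1)$-set $S$ as an additional concept. Only a query whose positive points are exactly $S$ does so, which forces $\binom T{v+1}$ queries.

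## 4 Competitive Ratio versus Oracle Calls

For $j\in\{3,4\}$, the constant $\kappa_j$ of Table 1 is the smaller root of
$$(1-\kappa)\bigl(1-(j-2)\kappa\bigr)=\kappa. \tag{1}$$
Also put $\gamma_2=(v+1)/2$ for odd $v$ and $\gamma_2=v(v+2)/(2v+2)$ for even $v$. Equivalently,
$$\gamma_2=\frac{v(m+1)}{2m+1},\qquad m=\lfloor v/2\rfloor. \tag{2}$$

**Theorem 4.1 (Lower Bounds with the ERM Oracle, Randomized Algorithms).** *Fix integers $v,j\ge1$, a ratio $r<j+1$, and $b\ge0$. Then $Q_{r,b}(v,T)=\Omega(T^\gamma)$ in each of the following cases.*

1. *Any $j$, with $\gamma=1/\bigl(1-(1-1/v)^j\bigr)$. In particular, $\gamma=v$ when $j=1$.*
2. *$j=2$, with $\gamma=\gamma_2$.*
3. *$j\in\{3,4\}$, with $\gamma=\kappa_jv$.*

**Proof sketch.** The target passes through $j+1$ binary searches of depth $R$. Only one outcome of each search leads on to the next. A learner that knows the class bets on that outcome, and so pays for at most one search. We hide the later searches on random points and mask them with decoy concepts, so that an oracle learner pays for all $j+1$.

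The decoys that mask one search must themselves stay hidden during the earlier searches. We therefore place them in nested random sets. The exponents come from balancing the sizes of these sets against the number of points in a decoy. ∎

The full proof is in Appendix D.

**Theorem 4.2 (Upper Bounds with the Weak Consistency Oracle, Randomized Algorithms).** *We have $Q_{j,j-1}(v,T)=\tilde O(T^\gamma)$ in each of the following cases.*

1. *$v=2$ and any $j\ge1$, with $\gamma=1+1/(2^j-1)$.*
2. *$j=2$, with $\gamma=\gamma_2$.*
3. *$j\in\{3,4\}$, with $\gamma=1+\kappa_j(v-1)$.*

**Proof sketch.** The learner works in $j$ phases. In each phase but the last, it samples shattered sets and recovers the tree of label prefixes after which some sampled set is still shattered. It plays optimally on this subtree, at a cost of at most $\mathrm{opt}(\mathcal C)$. If the labels leave the subtree, then with high probability the remaining class shatters few sets. By the last phase it shatters so few that it can be recovered in full. ∎

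The full proof is in Appendix E.

## 5 Discussion

The exponent for optimal prediction is exactly $v$, and the first polynomial saving comes at exactly twice the optimal number of mistakes. Several questions remain.

- *Does the optimal exponent depend only on $\lfloor r\rfloor$, for every $v$ and $r$?* We prove this for $r<3$ and for $v\le2$. For $3\le r<5$ our exponents leave an additive gap smaller than one. For $r\ge5$ and $v\ge3$ we have no matching algorithm.
- *Does optimal prediction with the weak consistency oracle need the factor $\log T$ that recovery needs?*
- *What are the exponents for an agnostic ERM oracle?* Our upper bounds carry over, but our lower bounds do not.

# Appendices

## A Additional Related Work

**Online learning with oracles.** ERM-based online learners for Littlestone classes are due to [AAD+23, KS24], and the weak consistency oracle comes from [DG24]. The $O(T^{v+1})$ enumeration was carried over to agnostic online learning in [AHR26]. For thresholds, Li [Li26] showed that $O(\log T)$ mistakes require $\Omega(T)$ ERM calls deterministically and $\Omega(\log T)$ calls with randomization. Theorem 4.1 shows that other classes of VC dimension one require $\Omega(T)$ calls for any constant ratio, even with randomization.

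**The closest lower bound.** Wu [Wu26] forces $\Omega(\sqrt{T\log N})$ mistakes on classes of size $N=2^{\lfloor T^\beta\rfloor}$, for fixed $0<\beta<1$, against polynomially many weighted ERM calls. Our construction shares two features with that work. A second problem is attached behind the realized prefix and masked by decoys, and the analysis compares the real run with one whose oracle ignores the hidden part. The nested sparse decoys used here keep the VC dimension at $v$ however many problems are chained, which is what yields exact exponents. Wu's oracle is stronger, and neither result implies the other.

**Combinatorial tools.** The dimension count in Theorem 3.1 is the linear-algebraic proof of the Sauer–Shelah lemma [FP83, Smo97], which we use to select queries. Lemma C.1 combines a recursion related to order shattering [ARS02] with halving [Lit88]. Lemma C.2 uses Dudley's random restriction argument [Dud78], and Corollary C.3 uses levelwise search [MT97]. The fact that there are $2^{\Omega(T^v\log T)}$ classes of VC dimension $v$ is known [AMY16, BMW17].

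## B Preliminaries

A class *shatters* a set $J$ if every pattern on $J$ occurs in some concept. Its VC dimension is the largest size of a shattered set. We use the Sauer–Shelah bound $|\mathcal C|\le\Phi$ and the following facts.

**Fact B.1 (Packing [Hau95]).** *If $A\subseteq\{0,1\}^T$ has VC dimension at most $v$ and pairwise Hamming distances at least $\delta\in[T]$, then $|A|\le e(v+1)(2eT/\delta)^v$.*

**Fact B.2 (Loomis–Whitney [LW49]).** *Let $g\ge1$ and let $\mathcal G$ be a family of $f$ sets of size $g$. At most $f^{(g+1)/g}$ sets of size $g+1$ have all their $g$-subsets in $\mathcal G$.*

Indeed, write these $(g+1)$-sets as increasing tuples, forming a set $X$. Each of the $g+1$ projections of $X$ that delete one coordinate has size at most $f$. The Loomis–Whitney inequality gives $|X|^g\le f^{g+1}$.

We also need Pajor's lemma [Paj85] for strings of unequal lengths. A set $A$ of strings shatters $I$ if each pattern on $I$ occurs in a member of $A$ long enough to contain all positions of $I$.

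**Lemma B.3.** *A finite set $A$ of strings, none a prefix of another, shatters at least $|A|$ sets.*

**Proof.** Induct on the maximum length. The case $|A|\le1$ is immediate. Otherwise all strings are nonempty. Split them by their first bit into $A_0,A_1$, and apply induction on the remaining positions. Every set shattered by either part is shattered by $A$. If both parts shatter $I$, then $A$ also shatters $I\cup\{1\}$. Hence $A$ shatters at least $|A_0|+|A_1|$ sets. ∎

## C Recovering the Class: Proofs

### C.1 The ERM Oracle

**Proof of Theorem 3.1.** Let $\mathcal P$ be the space of real multilinear polynomials of degree at most $v$ in $T$ variables. It has dimension $\Phi$. For a pattern $\alpha$ on a $(v+1)$-set $S$, put
$$\chi_\alpha(z)=\prod_{t\in S}(z_t-1+\alpha_t).$$
On $\{0,1\}^T$ this is nonzero exactly when $z|_S=\alpha$. For distinct patterns $\alpha,\beta$ on $S$, the leading terms cancel, so $\chi_\alpha-\chi_\beta\in\mathcal P$. This difference is nonzero exactly when $z|_S\in\{\alpha,\beta\}$.

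The algorithm keeps a set $A\subseteq\mathcal C$, initially empty, and a subspace $W\subseteq\mathcal P$, initially zero.

1. Look for a $(v+1)$-set $S$ and distinct patterns $\alpha,\beta\notin A|_S$ with $\chi_\alpha-\chi_\beta\notin W$. Query both patterns. If a concept is returned, add it to $A$. Otherwise add $\chi_\alpha-\chi_\beta$ to the generators of $W$. Repeat until no such choice exists.
2. Let $\widehat{\mathcal C}$ consist of all $z\in\{0,1\}^T$ with $z|_S\in A|_S$ for every $(v+1)$-set $S$. Query each member of $\widehat{\mathcal C}\setminus A$. Output $A$ together with the realizable ones.

Every polynomial in $W$ vanishes on $\mathcal C$. Each iteration of step 1 increases $|A|+\dim W$, so that step ends.

*Correctness.* For each $(v+1)$-set $S$, fix a pattern $\beta_S\notin\mathcal C|_S$. Suppose that some $c\in\mathcal C$ has $\alpha=c|_S\notin A|_S$ after step 1. The stopping condition gives $\chi_\alpha-\chi_{\beta_S}\in W$. This polynomial is nonzero at $c$, a contradiction. Thus $\mathcal C\subseteq\widehat{\mathcal C}$, and the output is $\mathcal C$.

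*Number of queries.* A pattern on $v+1$ points that is absent from $\mathcal C$ is absent from $A$, and hence from $\widehat{\mathcal C}$. So $W$ and every $\chi_{\beta_S}$ vanish on $\widehat{\mathcal C}$.

The relations $\chi_{\beta_S}=0$ and $z_t^2=z_t$ reduce every monomial to a polynomial of degree at most $v$ on $\widehat{\mathcal C}$. Therefore restriction maps $\mathcal P$ onto $\mathbb R^{\widehat{\mathcal C}}$, with $W$ in its kernel. It follows that $|\widehat{\mathcal C}|+\dim W\le\Phi$. The number of queries is at most
$$2(|A|+\dim W)+|\widehat{\mathcal C}\setminus A|\le2\Phi.$$

*Lower bound.* Take the class of all sets of size at most $v$. After fewer than $\Phi$ queries, some concept has never been returned. All answers remain valid for the class with that concept deleted, so the algorithm cannot yet stop. ∎

### C.2 The Tree of a Shattered Set

Let $\mathcal V\subseteq\{0,1\}^n$ be a nonempty class of VC dimension at most $v$, where $1\le n\le T$. A string $p$ *shatters* $J\subseteq\{|p|+1,\dots,n\}$ if the concepts beginning with $p$ shatter $J$. For $J=\emptyset$ this means that there is such a concept. The condition can be tested with $2^{|J|}$ weak consistency queries.

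Let $K_J$ be the set of strings that shatter $J$. If $\mathcal V$ shatters $J$, then $K_J$ is a subtree of $K_\emptyset$, the tree of all prefixes. Otherwise $K_J$ is empty. For shattered $J$, with the convention $\min\emptyset=n+1$, put
$$\mathcal S_J=\{I\subseteq[\min J-1]:\mathcal V\text{ shatters }I\cup J\},\qquad s_J=|\mathcal S_J|\le\Phi.$$
Any set shattered by a collection of strings from $K_J$ belongs to $\mathcal S_J$. By Lemma B.3, $K_J$ has at most $s_J$ leaves.

**Lemma C.1 (Tracing a Tree).** *Given a shattered set $J$, the family $\mathcal S_J$, and a finite family $\mathcal K$ of trees containing $K_J$, one can find $K_J$ deterministically with $O(s_J\log T+\log|\mathcal K|)$ weak consistency queries.*

**Proof.** We find $K_{J'}$ for every $J'=I\cup J$ with $I\in\mathcal S_J$, in order of decreasing size. A string $p$ of length $t-1$ has both children in $K_{J'}$ exactly when
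$$t<\min J'\quad\text{and}\quad p\in K_{J'\cup\{t\}}.$$
The set on the right has already been found or is known to be empty. So all branching nodes of $K_{J'}$ are known.

Call a child of a branching node a *start* if no branching node equals or extends it. If there is no branching node, the root is the only start. Below a start $u$, the tree is a single path ending at a leaf $w$. Each leaf arises from exactly one start.

We can test whether any string $q$ is a prefix of $w$ with at most $2^v$ queries. If $q$ extends $u$, we test whether $q\in K_{J'}$. Otherwise the answer is determined by $u$.

The whole task is therefore to identify nodes $w_1,w_2,\dots$ of $K_J$ in turn, using prefix tests. Their number is at most
$$\sum_{I\in\mathcal S_J}s_{I\cup J}\le(v+1)s_J=:L,$$
because a member of $\mathcal S_J$ splits into an initial and a final segment in at most $v+1$ ways. Pad the sequence to length $L$ with copies of the root.

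Discard from $\mathcal K$ all trees with more than $(n+1)s_J$ nodes. A *candidate* is a sequence of $L$ nodes from one remaining tree. The true sequence is a candidate, and the logarithm of the number of candidates is $O(\log|\mathcal K|+s_J\log T)$. We keep the candidates consistent with all tests so far.

To find $w_i$, let $q$ be the longest string that is a prefix of the $i$th entry in more than half of the current candidates. Test $q$, $q0$ and $q1$. If only $q$ passes, then $w_i=q$. Otherwise $q$ fails or one of its children passes. In either case at least half of the candidates are removed, and we repeat. The total number of repetitions is at most $L$ plus the binary logarithm of the initial number of candidates. ∎

**Lemma C.2 (Counting Trees).**

1. *For $1\le s\le\Phi$, at most $2^{\tilde O(n+s)}$ trees occur as $K_J$, over all $\mathcal V$ and $J$ with $s_J\le s$.*
2. *There are $2^{O(T^v\log T)}$ classes of VC dimension at most $v$ on $[T]$.*

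**Proof.** List the leaves $p_1,\dots,p_\ell$ in order of nonincreasing length. For $i\ge2$, let $d_i$ be the least Hamming distance between $p_i$ and the first $|p_i|$ bits of an earlier leaf. Describe $p_i$ by its length, the index of that leaf, and the positions where they differ. The tree then has a description of
$$O\Bigl(n+\bigl(\ell+\textstyle\sum_i d_i\bigr)\log T\Bigr)$$
bits. Put $A_\delta=\{p_i:i\ge2,\ d_i\ge\delta\}$. Then $\sum_i d_i=\sum_{\delta=1}^n|A_\delta|$, and any two members of $A_\delta$ differ in at least $\delta$ common positions.

For part 1, we have $\ell\le s$. Keep each position independently with probability $\rho=\min\{1,2\ln(2s)/\delta\}$. By a union bound, with probability at least $1/2$ every two members of $A_\delta$ differ at a kept position. In that event, Lemma B.3 applied to their restrictions gives at least $|A_\delta|$ members of $\mathcal S_J$ consisting of kept positions. The expected number of such members is at most $1+\rho s$. Hence
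$$|A_\delta|\le2+4s\ln(2s)/\delta,$$
and $\sum_i d_i=\tilde O(n+s)$.

For part 2 with $v\ge2$, apply the description to the tree of the class. Fact B.1 gives $\sum_i d_i=O(T^v\sum_\delta\delta^{-v})=O(T^v)$, and $\ell\le\Phi$.

For $v=1$, flip coordinates so that the class contains the zero vector. Let $U_t$ be the set of concepts with a $1$ at $t$. Since no pair is shattered, any two sets $U_t$ are nested or disjoint. The at most $T+1$ concepts can therefore be ordered so that each $U_t$ is an interval. The flips, the number of concepts and these intervals take $O(T\log T)$ bits. ∎

Let $f_g$ be the number of $g$-sets shattered by $\mathcal V$. Let $\lambda(J)$ be the number of shattered sets of size at most $v-1$ that contain $J$.

**Corollary C.3.** *With the weak consistency oracle:*

1. *for shattered $J$ with $|J|\le v-1$, the tree $K_J$ can be found with $\tilde O(n\lambda(J))$ queries;*
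2. *the class $\mathcal V$ can be recovered with $\tilde O\bigl(n+\sum_{g=1}^{v-1}f_g^{(g+1)/g}\bigr)$ queries.*

**Proof.** Once $\mathcal S_J$ is known, Lemmas C.1 and C.2 find $K_J$ with $\tilde O(n+s_J)$ queries. The family $\mathcal S_J$ is closed under subsets, so we can generate it in order of size.

For part 1, test all one-point extensions of each $I\in\mathcal S_J$ with $|I\cup J|\le v-1$. This takes at most $n\lambda(J)$ tests.

For part 2, take $J=\emptyset$. Test a set of size at most $v$ only when all its proper subsets are shattered. There are $n$ singletons, and Fact B.2 bounds the number of larger sets tested.

In both cases, $s_J$ is at most one more than the number of tests. ∎

### C.3 The Weak Consistency Oracle

**Proof of Theorem 3.2.** Find $\mathcal S_\emptyset$ by testing all sets of size at most $v$, using $O(T^v)$ queries. Then apply Lemma C.1, with $\mathcal K$ the trees of all classes of VC dimension at most $v$. Lemma C.2(2) gives the upper bound.

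For the lower bound, let $U=[\lfloor T/2\rfloor]$. For each map $\phi:\binom Uv\to[T]\setminus U$, consider the class
$$\Bigl\{A\cup\{\phi(A)\}:A\in\tbinom Uv\Bigr\}.$$
A shattered $(v+1)$-set would have to be a member $A\cup\{\phi(A)\}$. No other member contains $A$, so the trace $A$ is missing. These are therefore $2^{\Omega(T^v\log T)}$ distinct classes of VC dimension at most $v$.

For fixed random coins, the answer sequences of a recovery algorithm form a binary prefix code for these classes. Their average length is $\Omega(T^v\log T)$. ∎

## D Competitive Prediction: Lower Bounds

**Proposition D.1.** *Let $m_1,\dots,m_j\in\{0,\dots,v-1\}$ and $1\ge\xi_1\ge\dots\ge\xi_j>0$. Put $m_{j+1}=\xi_{j+1}=0$. Suppose that $\gamma>0$ and that*
$$\gamma_{a,a'}:=(m_a+1)\xi_a-\min\{m_a+1,m_{a'}\}\,\xi_{a'}\ \ge\ \gamma\qquad(1\le a<a'\le j+1).$$
*Then, with the ERM oracle, $Q_{r,b}(v,T)=\Omega(T^\gamma)$ for every $r<j+1$ and $b\ge0$.*

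### D.1 The Construction

Choose a constant integer $R$ such that
$$(j+1)R/2-1>r(R/2+v+1)+b, \tag{3}$$
and put $N=2^R-1$. Divide the instances into consecutive blocks $B_1,\dots,B_{j+1}$ of length $n=\lfloor T/(j+1)\rfloor$. Leftover instances have label $0$ in every concept. Put $n_a=\lceil n^{\xi_a}\rceil$, and take $T$ large enough that $n_j\ge N+2v$.

Independently in each block, give the points *ranks* $1,\dots,n$ by a uniformly random permutation. Define
$$G_a=\{t\in B_a:\mathrm{rank}(t)\le N\},\qquad H_a=\Bigl\{t\in\bigcup_{i>a}B_i:\mathrm{rank}(t)\le n_a\Bigr\}.$$
Then $G_{a'}\cup H_{a'}\subseteq H_a$ whenever $a'>a$.

Place the points of $G_a$, in order of arrival, breadth first at the internal nodes of a complete binary tree of depth $R$. Let $\mathcal L_a$ be the chain of the $2^R$ initial segments of $G_a$ in the left-to-right order of this search tree. Its members correspond to the leaves.

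When a member of $\mathcal L_a$ labels $B_a$, call the $R$ rounds on the path to its leaf *free*. The earlier labels in the block determine whether the next round is free. They also determine its label if it is not free.

Draw $Y_a\in\mathcal L_a$ by giving its free rounds independent fair bits, independently for each $a$. The concepts of *level* $a\in[j+1]$ are the sets
$$Y_1\cup\dots\cup Y_{a-1}\cup Z\cup E,\qquad Z\in\mathcal L_a,\quad E\subseteq H_a,\quad |E|\le m_a.$$
The class $\mathcal C$ is the union of the levels. The target is $Y=Y_1\cup\dots\cup Y_{j+1}$, which belongs to level $j+1$. The oracle finds the lowest level containing a consistent concept and returns the lexicographically first such concept in that level.

**Lemma D.2.** *The class $\mathcal C$ has VC dimension at most $v$.*

**Proof.** Suppose that $S$ is shattered and $|S|=v+1$. Let $B_a$ be the first block that meets $S$. A concept of level below $a$ contains at most $v-1$ points of $S$. A concept of level at least $a$ meets $B_a$ in a member of the chain $\mathcal L_a$.

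If $S\cap B_a$ contains distinct points $t,t'$, then the traces $S\setminus\{t\}$ and $S\setminus\{t'\}$ both come from levels at least $a$. They are incomparable on $B_a$, a contradiction.

If $S\cap B_a=\{t\}$, then the traces $S$ and $S\setminus\{t\}$ each contain $v$ points after $B_a$. Both must come from levels above $a$. All such concepts agree at $t$, again a contradiction. ∎

**Lemma D.3.** *We have $\mathrm{opt}(\mathcal C)\le R/2+v+1$ and $\mathrm{opt}_{\det}(\mathcal C)\le R+v+1$.*

**Proof.** Let the labels come from any $c\in\mathcal C$. Predict according to $Y$ until the first mistake, say in block $B_a$. Then $c$ has level at most $a$. If its level is $a$, it follows $\mathcal L_a$ throughout $B_a$ and has at most $v-1$ ones afterwards. Otherwise it has at most $v-1$ ones from the start of $B_a$ onwards.

Continue through $B_a$ for as long as its observed labels agree with some member of $\mathcal L_a$. Toss a coin in free rounds, and predict the determined label in the others. This costs at most $R/2+1$ expected mistakes. Afterwards predict $0$, which costs at most $v-1$ mistakes.

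Including the first mistake gives the first bound. Replacing the coins by zeros gives the second. ∎

### D.2 Few Queries Do Not Expose Later Levels

**Proof of Proposition D.1.** Fix an $(r,b)$-competitive learner. Truncate it after $Q$ queries, and define it arbitrarily, within this budget, on impossible transcripts. A query belongs to *stage* $a\le j$ if the next label to be revealed lies in $B_a$. All later queries belong to stage $j+1$.

In the *ideal run*, queries of stage $a$ are answered using only levels $1,\dots,a$. These levels do not depend on the bits defining $Y_a,\dots,Y_{j+1}$. So, given the ranks and the learner's coins, each prediction in a free round is a function of the earlier free bits. The number $X$ of mistakes in free rounds of the ideal run is therefore binomial with parameters $(j+1)R$ and $1/2$.

Call a query of stage $a$ *exposing* if it is consistent with a concept of some level $a'>a$ but with none of level at most $a$. The real and ideal runs agree until the first exposing query.

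Fix $a\le j$. Condition on the learner's coins and on $G_i,H_i,Y_i$ for all $i\le a$. This determines every query of stage $a$ in the ideal run. In each later block, the ranks of the points of $H_a$ remain a uniform permutation of $[n_a]$, independently across blocks.

Consider one of these queries, and let $P$ be its set of positive points after $B_a$. Suppose that the query is exposing, with witness $c$ of level $a'$. Then $P\subseteq H_a$. If $|P|\le m_a$, the level-$a$ concept $Y_1\cup\dots\cup Y_a\cup P$ would be consistent with the query. Hence $|P|>m_a$.

Let $P'$ be the earliest $m_a+1$ points of $P$. This set is fixed by the conditioning. Since $P'\subseteq c$, there is a set $D\subseteq P'$ with $|D|\le m_{a'}$ whose points have rank at most $n_{a'}$, while the points of $P'\setminus D$ have rank at most $N$.

Reveal the ranks of the points of $P'$ one at a time. Each is uniform over at least $n_a-v\ge n_a/2$ values. For fixed $a'$ and $D$, the probability of the event just described is at most
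$$\Bigl(\frac{2n_{a'}}{n_a}\Bigr)^{|D|}\Bigl(\frac{2N}{n_a}\Bigr)^{m_a+1-|D|}=O(T^{-\gamma_{a,a'}}).$$
There are $O(1)$ choices of $a$, $a'$ and $D$, and at most $Q$ queries per stage. So the ideal run contains an exposing query with probability at most $C_0QT^{-\gamma}$, for a constant $C_0$ independent of $T$ and of the learner.

Put $\varepsilon=2^{-(j+1)R-2}$ and $Q=\lfloor\varepsilon T^\gamma/C_0\rfloor$. Suppose that the original learner makes at most $\varepsilon^2T^\gamma/C_0$ expected queries on every instance. By Markov's inequality, it makes more than $Q$ queries with probability at most $\varepsilon$. Thus its run equals the ideal run, and $M\ge X$, except with probability at most $2\varepsilon$. Over the random instance and the coins,
$$\mathbb EM\ge\frac{(j+1)R}2-2\varepsilon(j+1)R\ge\frac{(j+1)R}2-1$$
and
$$\Pr[M\ge(j+1)R]\ge2^{-(j+1)R}-2\varepsilon>0.$$
By (3) and Lemmas D.2 and D.3, the first inequality contradicts competitiveness. The second contradicts its sure version. ∎

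### D.3 Choosing the Parameters

**Proof of Theorem 4.1.** We apply Proposition D.1.

*Case 1.* For $a\le j$, take
$$m_a=v-1,\qquad \xi_a=\gamma\bigl(1-(1-1/v)^{j+1-a}\bigr).$$
Then $\xi_1=1$, and $\gamma_{a,a'}\ge v\xi_a-(v-1)\xi_{a+1}=\gamma$.

*Case 2.* With $m=\lfloor v/2\rfloor$, take $(m_1,\xi_1)=(v-1,1)$ and $(m_2,\xi_2)=(m,v/(2m+1))$. By (2),
$$\gamma_{1,2}=v-m\xi_2=\gamma_2,\qquad \gamma_{2,3}=(m+1)\xi_2=\gamma_2,\qquad \gamma_{1,3}=v\ge\gamma_2.$$

*Case 3.* Write $\kappa=\kappa_j$, and note that $(j-1)\kappa<1$. Take
$$(m_1,\xi_1)=(v-1,1),\qquad (m_2,\xi_2)=(\lceil(1-\kappa)v\rceil-1,\,1),$$
and $(m_a,\xi_a)=(v-1,(j+1-a)\kappa)$ for $3\le a\le j$. Then:

- $\gamma_{1,2}=v-m_2\ge\kappa v$.
- For $a'\ge3$, $\gamma_{1,a'}\ge v(1-(j-2)\kappa)\ge\kappa v$.
- For $a'\ge3$, $\gamma_{2,a'}\ge(m_2+1)(1-(j-2)\kappa)\ge\kappa v$, by (1).
- For $3\le a<a'$, $\gamma_{a,a'}\ge v(\xi_a-\xi_{a'})\ge\kappa v$. ∎

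## E Competitive Prediction: Upper Bounds

### E.1 Learning in Phases

At the start of a phase, let $\mathcal V$ be the class of possible continuations of the observed labels. A query to $\mathcal V$ is simulated by adding those labels to it. With at most $2T$ queries, the learner finds the coordinates on which $\mathcal V$ is constant. It predicts these correctly and deletes them from $\mathcal V$, leaving $n=f_1$ coordinates. If $n=0$, it is done.

The learner next computes a tree $K\subseteq K_\emptyset$ and follows an optimal rule for $K$. The phase ends when the labels seen during it form a string outside $K$. In phase $j$ the learner takes $K=K_\emptyset$, using Corollary C.3(2), so that phase lasts to the end.

A rule for $\mathcal C$ induces a rule for each such $K$, so $\mathrm{opt}(K)\le\mathrm{opt}(\mathcal C)$. Given the coins used for queries, the trees and phase boundaries do not depend on the predictions. Each of the at most $j-1$ rounds that leave a tree costs at most one mistake. Hence
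$$\mathbb EM\le j\cdot\mathrm{opt}(\mathcal C)+j-1.$$
With optimal deterministic rules, the sure version follows in the same way. It remains to choose the first $j-1$ trees and count the queries.

### E.2 Sampling Shattered Sets

The learner needs a sparse sample of shattered sets that is likely to meet any given large family of them. Uniform sampling from all $g$-sets is wasteful when few are shattered, so we grow the sample one point at a time.

**Lemma E.1.** *For $1\le g\le v-1$ and $s>0$, a randomized procedure outputs a family $\mathcal J$ of shattered $g$-sets such that:*

1. *each $g$-set belongs to $\mathcal J$ with probability $\tilde O(1/s)$;*
2. *each fixed family of at least $s$ shattered $g$-sets meets $\mathcal J$ with probability at least $2^{-g}$;*
3. *the expected number of queries is $\tilde O\bigl(n\sum_{i=0}^{g-1}f_i\,s^{-i/g}\bigr)$.*

**Proof.** If $s<1$, use the procedure for $s=1$. If $s>n^g$, output nothing. Otherwise we use induction on $g$. For $g=1$, test each singleton independently with probability $1/s$, and output the shattered ones. All three properties hold.

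For $g\ge2$, put $\sigma=\lceil s\rceil$ and $D=2g\sigma^{1/g}$. Let $L=O(\log T)$ be the number of powers of two in $[1,D]$. For each such power $d$, do the following.

- Run the procedure for size $g-1$ with parameter $s_d=\sigma/(4Ld)$.
- For each returned set $I$ and each $t\notin I$, independently with probability $1/d$, test $I\cup\{t\}$ and output it if it is shattered.

*Property 1.* A $g$-set has $g$ subsets of size $g-1$. Its probability of being output is at most $\sum_d g\cdot\tilde O(1/s_d)/d=\tilde O(1/s)$.

*Property 2.* We may assume that the family $\mathcal G$ has exactly $\sigma$ members. Call a $(g-1)$-set *heavy* if it lies in more than $D$ members. There are at most $g\sigma/D=\sigma^{(g-1)/g}/2$ heavy sets. By Fact B.2, at most $\sigma/2$ members of $\mathcal G$ have only heavy $(g-1)$-subsets.

Assign each other member to one of its $(g-1)$-subsets that is not heavy. For some power of two $d\le D$, the subsets that receive between $d$ and $2d-1$ members account for at least $\sigma/(2L)$ members. There are thus at least $s_d$ such subsets, and all are shattered.

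The recursive call for $d$ returns one of them with probability at least $2^{-(g-1)}$. One of its at least $d$ extensions in $\mathcal G$ is then tested with probability at least $1-(1-1/d)^d\ge1/2$.

*Property 3.* For every $d$ we have $s_d\ge s^{(g-1)/g}/(8gL)$. The recursive calls therefore cost $\tilde O(n\sum_{i<g-1}f_is^{-i/g})$. By property 1 for size $g-1$, they return $\tilde O(f_{g-1}s^{-(g-1)/g})$ sets in expectation. Each returned set leads to at most $n$ tests. ∎

**Lemma E.2 (Reducing the Number of Shattered Sets).** *Let $1\le g\le v-1$ and $s\ge1$. With*
$$\tilde O\Bigl(n\max_{0\le i\le v-1}f_i\,s^{-\min\{1,i/g\}}\Bigr)$$
*expected queries, the learner can compute a subtree of $K_\emptyset$ that, with probability at least $1-T^{-v}$, contains every string shattering at least $s$ sets of size $g$.*

**Proof.** Let $\mathcal J$ be the union of $O(\log T)$ independent outputs of Lemma E.1. Take the root together with $\bigcup_{J\in\mathcal J}K_J$.

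A string that shatters at least $s$ sets of size $g$ is omitted only if $\mathcal J$ misses all those sets. The tree $K_\emptyset$ has at most $(T+1)\Phi$ nodes. Property 2 and a union bound give the stated probability.

Property 3 bounds the cost of sampling. By property 1 and Corollary C.3(1), the expected cost of finding the trees is
$$\tilde O(n/s)\sum_{\substack{J\text{ shattered}\\|J|=g}}\lambda(J)=\tilde O\Bigl(\frac ns\sum_{i=g}^{v-1}\binom ig f_i\Bigr).$$
Both costs are within the stated bound. ∎

### E.3 Choosing the Phases

**Proof of Theorem 4.2.** Put $u=v-1$. For the current class write $F(i)=\log_Tf_i$, with $\log_T0=-\infty$. Then $F(i)\le i$, and $F$ does not increase from one phase to the next.

A phase *imposes* the bound $F(g)\le\theta$, where $\theta\ge0$, by including in $K$ the tree of Lemma E.2 with $s=T^\theta$. Unless that lemma fails, the bound then holds when the next phase starts. One phase can impose bounds for all $g\in[u]$ by taking the union of these trees and the root.

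If $\theta\ge g$, the bound already holds and no queries are made for it. Otherwise the cost, as an exponent of $T$ and up to logarithms, is at most
$$1+\max_{0\le i\le u}\bigl[F(i)-\theta\min\{1,i/g\}\bigr]\ \le\ v-\theta. \tag{4}$$
The inequality holds because $i-\theta\min\{1,i/g\}$ increases with $i$. By Corollary C.3(2), the last phase has exponent at most
$$\max\Bigl\{1,\ \max_{1\le g\le u}(1+1/g)F(g)\Bigr\}\ \le\ 1+\max_{0\le g\le u}F(g). \tag{5}$$

Whatever the history, a phase costs $\tilde O(T^v)$ expected queries. Failures of Lemma E.2 have total probability $O(T^{-v})$, so they add $\tilde O(1)$ to the expectation. We may therefore count the queries of each phase assuming that all previously imposed bounds hold. The $2T$ initial queries of a phase are within budget, since $\gamma\ge1$ in every case.

*Case 1: $v=2$.* Put $\xi_a=(2^j-2^{a-1})/(2^j-1)$. Then $\xi_1=1$, $\xi_{j+1}=0$, and $2\xi_a-\xi_{a+1}=\gamma$.

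Phase $a<j$ starts with $n=f_1\le T^{\xi_a}$ and imposes $F(1)\le\xi_{a+1}$. By Lemma E.2, this costs $\tilde O(n+n^2T^{-\xi_{a+1}})=\tilde O(T^\gamma)$. By (5), the last phase has exponent at most $2\xi_j=\gamma$.

*Case 2: $j=2$.* For $v=1$, use Theorem 3.2. Otherwise $m=\lfloor v/2\rfloor\ge1$. The first phase imposes
$$F(g)\le v-\gamma_2=\frac{vm}{2m+1}\qquad\text{for all }g\in[u].$$
By (4), its exponent is at most $\gamma_2$. In (5), each term with $g\ge m$ is at most $(1+1/m)vm/(2m+1)=\gamma_2$. Each term with $g<m$ is at most $g+1\le m\le\gamma_2$.

*Case 3: $j\in\{3,4\}$.* Write $\kappa=\kappa_j$. We show that every phase has exponent at most $1+\kappa u$.

The first phase imposes $F(g)\le(1-\kappa)u$ for all $g$, which is within budget by (4). From then on $F(i)\le\min\{i,(1-\kappa)u\}$. By (1),
$$F(i)-(j-2)\kappa i\le\bigl(1-(j-2)\kappa\bigr)(1-\kappa)u=\kappa u. \tag{6}$$

We next arrange that, at the start of phase $j-1$,
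$$F(i)\le\kappa(u+i)\qquad(0\le i\le u). \tag{7}$$
For $j=3$, this is (6).

For $j=4$, the second phase imposes (7). Consider a size $g$ with $\theta=\kappa(u+g)<g$. Then $\theta>\kappa(u+\theta)$, so $\theta>\kappa u/(1-\kappa)=(1-2\kappa)u$ by (1). For $i\ge g$, the bracket in (4) is at most $(1-\kappa)u-\theta\le\kappa u$. For $i<g$, we have $\theta/g\ge2\kappa$, so the bracket is at most $\kappa u$ by (6).

Phase $j-1$ now imposes $F(g)\le\kappa u$ for all $g$. Since $i,g\le u$, we have $\kappa u\min\{1,i/g\}\ge\kappa i$. By (7), the bracket in (4) is again at most $\kappa u$. Finally, (5) bounds the exponent of the last phase by $1+\kappa u$. ∎
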